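\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic Maximum Principle for Anticipated Backward Systems without Well-Posedness: Sharp Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study necessary conditions for the optimal control of infinitely anticipated backward stochastic differential equations. Cheng proved a local maximum principle for convex control domains and coefficients with bounded derivatives. We prove a global maximum principle for arbitrary control domains, without assuming that the state equation is well posed. If the control acts without delay, the principle holds in every dimension, on a finite or infinite horizon, and for locally finite anticipation measures. The required derivative bounds allow arbitrary growth in $Y$ and quadratic growth in $Z$ and its anticipation. If the control is delayed, the principle holds on a finite horizon under a uniform condition along the optimal trajectory. This condition covers Cheng's setting, as well as bounded solutions of subquadratic and diagonally quadratic systems that are Lipschitz in the delayed control. We also determine the exact admissible growth. Consider minimizers among bounded solutions, and generators with $|f_z|\le\psi(|z|)$, where $\psi$ is nondecreasing and the other derivatives are bounded. Without control delay, the principle holds for all such problems if and only if $\psi(r)=O(r)$. With control delay and concave $\psi$, it holds for all of them if and only if $\psi(r)=o(r)$.

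\section{Introduction}

Many control systems react both to past decisions and to forecasts of their own future. The anticipated backward stochastic differential equations (BSDEs) of Peng and Yang \cite{PY} describe the second effect. They are dual to stochastic delay equations, and this duality underlies the stochastic maximum principle (SMP) for systems with delay; see Chen and Wu \cite{CW}.

Control problems with a backward state equation were studied by Peng \cite{Peng} and by Dokuchaev and Zhou \cite{DZ}, and Chen and Huang \cite{CH} treated delayed generators. Building on Cheng and Yang \cite{CY}, Cheng \cite{Cheng} considered the infinitely anticipated BSDE (IABSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
-dY(t)&=f\big(t,Y(t),Y_a(t),Z(t),Z_a(t),v(t),v_d(t)\big)dt-Z(t)dW(t),\quad 0\le t<T,\\
(Y,Z)&=(\xi,\eta)\ \text{ on }[T,\infty),\qquad v=\varphi\ \text{ on }(-\infty,0),
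\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{ops}
X_a(t)=E^{\F_t}\Big[\int_0^\infty\phi(t,t+\theta)X(t+\theta)\alpha(d\theta)\Big],\qquad
v_d(t)=\int_0^\infty\phi(t-\theta,t)v(t-\theta)\alpha(d\theta).
\end{equation}
The main result there, \cite[Theorem 3.6]{Cheng}, is a variational inequality for optimal controls. It assumes a finite horizon, a finite measure $\alpha$, a convex control domain, and bounded derivatives of $f$ and of the costs.

Some of these restrictions have been lifted for related systems. Cheng \cite{Cheng2} treats infinitely delayed systems in infinite dimensions. Meng, Shi, Wang and Zhang \cite{MSWZ} and Li \cite{Li} allow nonconvex control domains for delayed forward and forward-backward systems, with bounded derivatives in the dynamics. For generators of quadratic growth, a global SMP is due to Hu, Ji and Xu \cite{HJX} for bounded terminal values, and to Hu, Li and Wen \cite{HLW26} for convex generators and unbounded terminal values. These two results concern a scalar BSDE without anticipation and use its well-posedness. They also include a controlled forward equation, which we do not consider.

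For quadratic systems, well-posedness is not available. Such a system may have no bounded solution even for bounded data (Frei and dos Reis \cite{FR}), and its linearization may fail both existence and uniqueness (Jackson \cite{J}). With anticipation, the global solvability results of \cite{HLW21,HLW25} need further structure. We know of no SMP that covers general quadratic systems, even when $\alpha=0$.

Our starting point is that a backward equation can be perturbed locally. If the generator is changed only before a stopping time $\tau$, the old solution can be kept after $\tau$. For a suitable $\tau$, the remaining equation has small data and can be solved whatever its structure. The adjoint equation runs forward, so a single adjoint process serves for all $\tau$. A delayed control can go on acting after $\tau$, and we show that this changes the admissible growth.

The paper makes three contributions.
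\begin{itemize}
\item \textbf{An SMP for arbitrary quadratic systems.} Suppose that the control acts without delay. Theorem \ref{main} gives the pointwise minimum condition in every dimension, for any control domain, for $T\le\infty$, and for locally finite $\alpha$. The generator and the running cost need only satisfy pathwise local derivative bounds of quadratic type. We assume neither well-posedness, nor smallness, nor any moment condition beyond what is needed to define \eqref{ops}.
\item \textbf{Delayed controls.} For $T<\infty$ and under the uniform condition (H3.3), the same theorem gives a global SMP with delayed control. It contains \cite[Theorem 3.6]{Cheng}. It also applies to bounded solutions of the subquadratic and diagonally quadratic systems described in Proposition \ref{check}.
\item \textbf{Exact growth thresholds.} For bounded minimizers and $|f_z|\le\psi(|z|)$, Theorem \ref{sharp} shows that the threshold is $\psi(r)=O(r)$ without control delay. With control delay and concave $\psi$, it is $\psi(r)=o(r)$.
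\end{itemize}

Several of our tools are borrowed. The small-data contraction is Tevzadze's \cite{Tev}. Slicing of BMO coefficients is used by Delbaen and Tang \cite{DT} and by Jackson and \v Zitkovi\'c \cite{JZ}. The link between solvability of a linear BSDE and integrability of its adjoint is developed in \cite{DT,J}. Our notion of optimality is modelled on Halkin's finite optimality \cite{Hal}. The counterexamples adapt the nonexistence argument of Delbaen, Hu and Bao \cite{DHB}, and \'Emery's complex exponential as used in \cite[Section 2]{J}.

Section \ref{prelim} solves the auxiliary backward and forward equations. Section \ref{control} proves the necessary conditions and a converse under convexity. Section \ref{appl} derives the growth thresholds and treats a consumption problem on an infinite horizon.

\section{Preliminary}\label{prelim}

Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration $(\F_t)$. Processes are progressively measurable unless stated otherwise. Relations between processes that are not continuous hold $dt\otimes dP$-a.e. We write $E^{\F_t}[X(t)]$ for the optional projection, which is defined wherever that of $|X|$ is finite. Linear maps carry the operator norm, and the constant $C$ may change from line to line.

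We use the following norms and spaces, where $\sigma$ denotes a stopping time:
\begin{itemize}
\item $\|F\|_\A=\sup_\sigma\big\|E^{\F_\sigma}\int_\sigma^\infty|F(t)|dt\big\|_\infty$ and $\|z\|_\bmo=\big\||z|^2\big\|_\A^{1/2}$;
\item for a pair $x=(y,z)$, $\|x\|_\sigma=\|y1_{[\sigma,\infty)}\|_\infty+\|z1_{[\sigma,\infty)}\|_\bmo$ and $\|x\|=\|x\|_0$;
\item for a bounded stopping time $\tau$, $\X_\tau$ is the Banach space of $\R^d\times\R^{d\times m}$-valued pairs $x=(y,z)$ such that $y$ is continuous, $\|x\|<\infty$, and $x=0$ on $[\tau,\infty)$.
\end{itemize}
The conditional Cauchy--Schwarz inequality gives $\||z||z'|\|_\A\le\|z\|_\bmo\|z'\|_\bmo$. The following assumption is in force throughout.

\medskip
\textbf{(H2.1)} $\alpha$ is a signed Radon measure on $[0,\infty)$, possibly of infinite total variation. The real kernel $\phi(s,t)$ is jointly measurable for the Borel $\sigma$-field in $s$ and the progressive $\sigma$-field in $(t,\omega)$. It is bounded on $\{0\le s\le t\le n\}\times\Omega$ for every $n<\infty$.
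\medskip

Let $c_n$ be this bound multiplied by $|\alpha|([0,n])$. We write $\by=(y,y_a)$, $\bz=(z,z_a)$, and
\[
Dh(t)=\int_{[0,t]}\phi(t-\theta,t)h(t-\theta)\alpha(d\theta).
\]
Fubini's theorem gives
\begin{equation}\label{fubini}
E\int_0^\infty\langle h,X_a\rangle dt=E\int_0^\infty\langle Dh,X\rangle dt,
\end{equation}
with absolute convergence on both sides, provided that the left side is finite when $h,X,\phi,\alpha$ are replaced by $|h|,|X|,|\phi|,|\alpha|$.

\begin{lemma}\label{antic}
Let $\tau\le n$ and $x=(y,z)\in\X_\tau$. Then $\by$ and $\bz$ vanish on $[\tau,\infty)$, and $\|(\by,\bz)\|_\sigma\le(1+c_n)\|x\|_\sigma$ for every stopping time $\sigma$.
\end{lemma}

\begin{proof}
Since $\{t\ge\sigma\}\in\F_t$, we have $X_a=(X1_{[\sigma,\infty)})_a$ on $[\sigma,\infty)$. This gives the first claim and reduces the second to $\sigma=0$. Clearly $\|y_a\|_\infty\le c_n\|y\|_\infty$. For any stopping time $\sigma'$, the inequalities of Jensen and Minkowski give
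\[
E^{\F_{\sigma'}}\int_{\sigma'}^\infty|z_a|^2dt
\le E^{\F_{\sigma'}}\int_{\sigma'}^\infty\Big(\int|\phi(t,t+\theta)z(t+\theta)|\,|\alpha|(d\theta)\Big)^2dt
\le c_n^2E^{\F_{\sigma'}}\int_{\sigma'}^\infty|z|^2dt.\qedhere
\]
\end{proof}

For $B,z\in\R^{d\times m}$ with rows $B^i,z^i$, let $B\cdot z\in\R^d$ have components $\langle B^i,z^i\rangle$. We identify $B$ with the linear map $\bz\mapsto B\cdot z$.

\begin{lemma}\label{diag}
Let $\|B\|_\bmo<\infty$. There is a constant $C_B$ with the following property. If $\tau$ is a bounded stopping time, $\|F\|_\A<\infty$ and $F=0$ on $[\tau,\infty)$, then
\[
-dy=(B\cdot z+F)dt-z\,dW
\]
has a unique solution $SF\in\X_\tau$. Moreover, $\|SF\|_\sigma\le C_B\|F1_{[\sigma,\infty)}\|_\A$ for every stopping time $\sigma$.
\end{lemma}

\begin{proof}
The components decouple, so let $d=1$. By Kazamaki \cite[Theorems 2.3 and 3.6]{Kaz}, the stochastic exponential of $\int B\,dW$ defines a probability $Q\sim P$, and the norms $\|\cdot\|_\bmo$ under $P$ and $Q$ are equivalent. Applying this to $|F|^{1/2}$ shows that the two norms $\|\cdot\|_\A$ are equivalent as well.

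A bounded solution must equal $y(t)=E_Q^{\F_t}\int_t^\infty F\,ds$. Conversely, take this $y$, and obtain $z$ by martingale representation with respect to $W-\int B\,dt$. Let $a$ be the norm $\|F\|_\A$ under $Q$. Then $|y|\le a$, and
\[
E_Q^{\F_\sigma}\int_\sigma^\infty|z|^2dt\le E_Q^{\F_\sigma}\Big(\int_\sigma^\infty|F|dt\Big)^2
=2E_Q^{\F_\sigma}\int_\sigma^\infty|F(t)|\,E_Q^{\F_t}\Big[\int_t^\infty|F|ds\Big]dt\le2a^2 .
\]
Hence $\|SF\|\le C_B\|F\|_\A$. The solutions for $F$ and for $F1_{[\sigma,\infty)}$ have the same $y$ on $[\sigma,\infty)$, and therefore the same $z$ there. This gives the stated estimate. Taking $\sigma=\tau$ shows that $SF\in\X_\tau$.
\end{proof}

We call a process $\lambda\ge0$ on $[0,n]$ \emph{sliceable} if, for every $\kappa>0$, there are $\lambda_1,\lambda_2\ge0$ with
\[
\lambda\le\lambda_1+\lambda_2,\qquad\|\lambda_1\|_\A\le\kappa,\qquad\int_0^n\lambda_2\,dt\in L^\infty .
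\]
Constants are sliceable, and so are sums and positive multiples of sliceable processes.

\begin{theorem}\label{small}
Fix $n<\infty$, $K\ge1$, a process $B$ with $\|B\|_\bmo<\infty$, and a sliceable process $\lambda$. There are $\eps_0,C>0$ with the following property. Let $\tau\le n$ be a stopping time. Let $G(t,\by,\bz)$ be progressive and differentiable in $(\by,\bz)$, with $G(t,0,0)=0$ and
\begin{equation}\label{Gbound}
|G_\by|+|G_\bz|^2\le\lambda(t)+K|\bz|^2\qquad\text{for }t<\tau,\ |\by|\le1/K.
\end{equation}
If $F=0$ on $[\tau,\infty)$ and $\|F\|_\A\le\eps_0$, then the IABSDE
\[
-dy=\big(B\cdot z+G(t,\by,\bz)+F\big)dt-z\,dW
\]
has a solution $x\in\X_\tau$ with $\|x\|\le C\|F\|_\A$. If $G$ is linear, it suffices that $\|F\|_\A<\infty$.
\end{theorem}

\begin{proof}
Put $c=1+c_n$. Choose $\kappa\in(0,1/3]$ and then $\rho>0$ such that
\[
C_B\,c\sqrt{3\kappa}\le\tfrac14,\qquad c\rho\le1/K,\qquad2Kc^2\rho^2\le\kappa .
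\]
Take $\lambda_1,\lambda_2$ for this $\kappa$, and set $\sigma_j=n\wedge\inf\{t:\int_0^t\lambda_2\,ds\ge j\kappa\}$. Then $\sigma_0=0$, and $\sigma_N=n$ for some deterministic $N$. With $I_j=[\sigma_j,\sigma_{j+1})$ we have $\|\lambda1_{I_j}\|_\A\le2\kappa$. Give $\X_\tau$ the equivalent norm
\[
[x]=\max_{0\le j<N}2^j\|x\|_{\sigma_j}\ \ge\ \|x\| .
\]
On the ball $[x]\le\rho$, consider the map $\Psi x=S(G(\cdot,\by,\bz)+F)$.

Let $x,x'$ lie in this ball, and put $\Lambda=\lambda+K(|\bz|^2+|\bz'|^2)$. Lemma \ref{antic} gives $|\by|,|\by'|\le1/K$ and $\|\Lambda1_{I_i}\|_\A\le3\kappa$. The difference $\Delta G=G(\cdot,\by,\bz)-G(\cdot,\by',\bz')$ vanishes on $[\tau,\infty)$. By \eqref{Gbound}, it satisfies $|\Delta G|\le\Lambda|\by-\by'|+\Lambda^{1/2}|\bz-\bz'|$. Therefore
\[
\|\Delta G\,1_{I_i}\|_\A\le c\sqrt{3\kappa}\,\|x-x'\|_{\sigma_i}.
\]
Taking $x'=0$ shows that $\Psi$ is well defined. By Lemma \ref{diag},
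\[
2^j\|\Psi x-\Psi x'\|_{\sigma_j}\le\frac14\sum_{i=j}^{N-1}2^{j-i}[x-x']\le\frac12[x-x'] .
\]
Also $[\Psi0]\le2^NC_B\|F\|_\A$. If $2^NC_B\eps_0\le\rho/2$, then $\Psi$ is a contraction of the ball into itself. Its fixed point satisfies $\|x\|\le2[\Psi0]$. The linear case follows by scaling.
\end{proof}

The adjoint equation will be a linear delay equation whose coefficients are integrable only pathwise.

\begin{theorem}\label{sdde}
Suppose that $a_0=|A_0|+|A_1|+|A_2|+|C_0|^2+|C_1|^2+|C_2|^2$ is a.s.\ integrable on $[0,n]$. Then, for each initial value in $\R^d$, the equation
\[
dp=\big(A_0+A_1p+D(A_2p)\big)dt+\big(C_0+C_1p+D(C_2p)\big)dW
\]
has a unique continuous adapted solution on $[0,n]$.
\end{theorem}

\begin{proof}
The process $a(t)=C\big(a_0(t)+\int_{[0,t]}a_0(t-\theta)|\alpha|(d\theta)\big)$ is a.s.\ integrable on $[0,n]$. For large $C$, the drift and the diffusion are Lipschitz for the norm $\sup_{s\le t}|p(s)|$, with constants $a(t)$ and $a(t)^{1/2}$. The same quantities bound their values at $p=0$.

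Let $\sigma_j=n\wedge\inf\{t:\int_0^ta\,ds\ge j/9\}$. By Doob's inequality, the Picard map on $[\sigma_j,\sigma_{j+1}]$ has Lipschitz constant at most $\frac19+\frac23<1$ for the norm $(E\sup|p|^2)^{1/2}$. We can thus solve the equation on these intervals in turn, and a.s.\ $\sigma_j=n$ for large $j$. For uniqueness, apply the same estimate to two solutions stopped when their distance reaches $1$.
\end{proof}

\section{Optimal Control Problem}\label{control}

We first state the problem in a way that does not presuppose solvability of \eqref{state}. Necessary conditions are proved in Section \ref{nec}, and sufficient conditions in Section \ref{suf}.

\subsection{Formulation of Problem}

Let $0<T\le\infty$, let $U\subset\R^k$ be any nonempty set, and let $\varphi$ be a deterministic $U$-valued initial path. The $\R^d$-valued generator $f(t,\by,\bz,v,v_d)$ and the real running cost $l(t,\by,\bz,v,v_d)$ are jointly measurable and progressive in $(t,\omega)$. Any of the variables $y_a,z_a,v_d$ on which neither function depends is omitted. If $T=\infty$, there is no terminal condition in \eqref{state}.

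A \emph{triple} $(v,Y^v,Z^v)$ consists of a $U$-valued process $v$, a continuous process $Y^v$ and a process $Z^v$ such that \eqref{ops} is well defined and \eqref{state} holds. We require that a.s., for all $t<T$, the process $Y^v_a$ is bounded on $[0,t]$ and
\[
\int_0^t\big(|v|^2+|\bZ^v|^2+|f^v|\big)ds<\infty .
\]
Here $\bY^v=(Y^v,Y_a^v)$ and $\bZ^v=(Z^v,Z_a^v)$, and a superscript $v$ on a coefficient means evaluation along the triple. A control may belong to no triple or to several. The cost, when it exists, is
\[
J=E\int_0^Tl^v(t)dt+\gamma(Y^v(0)),\qquad\gamma:\R^d\to\R .
\]

Fix a triple $(u,Y^u,Z^u)$. Another triple is a \emph{finite perturbation} of it if, for some finite $n\le T$, the difference $v-u$ is bounded and vanishes after $n$, and
\[
(Y^v-Y^u,Z^v-Z^u)\in\X_n,\qquad\|(f^v-f^u)1_{[0,T)}\|_\A<\infty,\qquad E\int_0^T|l^v-l^u|dt<\infty .
\]
We call $(u,Y^u,Z^u)$ \emph{optimal} if every finite perturbation satisfies
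\[
\Delta J:=E\int_0^T(l^v-l^u)dt+\gamma(Y^v(0))-\gamma(Y^u(0))\ge0 .
\]
This is a weak requirement. A triple with finite cost that minimizes $J$ over a class closed under finite perturbations is optimal. Examples of such classes are the square-integrable triples, and the triples with $Y$ bounded and $\|Z\|_\bmo<\infty$.

For a coefficient $\Phi$ or one of its derivatives, we use the recentred notation
\[
\Phi[t,\by,\bz,v,w]=\Phi\big(t,\bY^u(t)+\by,\bZ^u(t)+\bz,v,u_d(t)+w\big).
\]

\textbf{(H3.1)} $\gamma$ is differentiable, and $f,l$ are differentiable in $(\by,\bz,v_d)$. For each $R>0$ there is a finite, jointly measurable, progressive function $N_R(t,v)\ge1$ such that, for $\Phi=f,l$,
\[
|\Phi_\by|+|\Phi_\bz|^2+|\Phi_{v_d}|\le N_R(t,v)(1+|\bz|^2)
\]
at every $[t,\by,\bz,v,w]$ with $|\by|\le1/N_R(t,v)$ and $|w|\le R$.
\medskip

No integrability of $N_R$ is required. A bounded stopping time $\tau\le T$ is called \emph{regular} if the following holds for each $R>0$. There are a constant $K\ge1$, a process $B$ with $\|B\|_\bmo<\infty$, a sliceable process $\lambda$, and a process $\mu\ge0$ with $E\int_0^\tau\mu\,dt<\infty$, such that
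\begin{gather}
|f_\by|+|f_\bz-B(t)|^2\le\lambda(t)+K|\bz|^2,\qquad|l_\by|+|l_\bz|^2\le\mu(t)+K|\bz|^2,\label{reg1}\\
|f_{v_d}|\le K(1+|\bz|^2),\qquad|l_{v_d}|\le\mu(t)+K|\bz|^2\label{reg2}
\end{gather}
at every $[t,\by,\bz,u(t),w]$ with $t<\tau$, $|\by|\le1/K$ and $|w|\le R$.

We shall assume one of the following two conditions.

\medskip
\textbf{(H3.2)} (Control without delay.) $f$ and $l$ do not depend on $v_d$. There are processes $\lambda\ge0$ and $K\ge1$ whose paths are a.s.\ integrable and bounded, respectively, on compact subsets of $[0,T)$, such that for $\Phi=f,l$,
\[
|\Phi_\by|+|\Phi_\bz|^2\le\lambda(t)+K(t)|\bz|^2\quad\text{at }[t,\by,\bz,u(t)]\text{ whenever }|\by|\le1/K(t).
\]

\textbf{(H3.3)} (Delayed control.) $T$ is finite and regular.
\medskip

These conditions can be checked from the data.

\begin{proposition}\label{check}
Let $\gamma$ be differentiable, and let $f,l$ be differentiable in $(\by,\bz,v_d)$. The bounds below refer to the original variables.
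\begin{enumerate}
\item[(i)] Suppose that $f,l$ do not depend on $v_d$ and that, for $\Phi=f,l$ and each $R$,
\[
|\Phi_\by|+|\Phi_\bz|^2\le C_R(1+|v|^2+|\bz|^2)\qquad\text{when }t+|\by|\le R .
\]
Then (H3.1) and (H3.2) hold at every triple.
\item[(ii)] Suppose that $T<\infty$, that $f_\by,f_\bz,f_{v_d}$ are bounded, and that
\[
|l_\by|+|l_\bz|^2+|l_{v_d}|\le C(1+|\by|^2+|\bz|^2+|v|^2+|v_d|^2).
\]
Then (H3.1) and (H3.3) hold whenever $u,u_d,\bY^u,\bZ^u$ are square integrable on $[0,T]\times\Omega$.
\item[(iii)] Suppose that $T<\infty$ and $f^i=g^i(t,z^i,v)+\tilde f^i(t,\by,\bz,v,v_d)$, where $g^i_z$ is bounded at $z^i=0$ and uniformly Lipschitz in $z^i$. Suppose that, for each $R$ and for $|\by|+|v|+|v_d|\le R$,
\[
|\tilde f_\by|+|\tilde f_\bz|^2\le\chi_R(|\bz|),\qquad|f_{v_d}|\le C_R,\qquad|l_\by|+|l_\bz|^2+|l_{v_d}|\le C_R(1+|\bz|^2),
\]
where $\chi_R$ is nondecreasing and $\chi_R(r)=o(r^2)$ as $r\to\infty$. Then (H3.1) and (H3.3) hold whenever $u,u_d,\bY^u$ are bounded on $[0,T)$ and $\|\bZ^u1_{[0,T)}\|_\bmo<\infty$.
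\end{enumerate}
\end{proposition}

\begin{proof}
In each case (H3.1) is immediate. In (i), we may assume that $C_R\ge1$ is nondecreasing in $R$. Take $K(t)=2C_{t+1+|\bY^u(t)|}$ and $\lambda=K(1+|u|^2+|\bZ^u|^2)$.

In (ii), take $B=0$, a constant $\lambda$, and $\mu=C(1+R^2+|\bY^u|^2+|\bZ^u|^2+|u|^2+|u_d|^2)$.

In (iii), take $B^i=g^i_z(t,Z^{u,i},u)$ and $\mu=C(1+|\bZ^u|^2)$ on $[0,T)$. Let $\chi=\chi_{R'}$ with $R'$ large. Then
\[
\chi(|\bZ^u+\bz|)\le\chi(2|\bZ^u|)+C(1+|\bz|^2),
\]
so \eqref{reg1} holds with $\lambda=C(1+\chi(2|\bZ^u|))$. For every $\delta>0$ we have $\lambda\le\delta|\bZ^u|^2+C_\delta$. Hence $\lambda$ is sliceable.
\end{proof}

\subsection{Necessary Conditions.}\label{nec}

Throughout this subsection we assume (H3.1) and either (H3.2) or (H3.3). Under (H3.3), set $\tau=T$. Under (H3.2), choose numbers $T_j\uparrow T$ with $T_j<T$, and let $\tau$ be any one of the stopping times
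\[
\tau_j=T_j\wedge\inf\Big\{t:K(t)+\int_0^t\lambda\,ds>j\Big\}.
\]
Each $\tau_j$ is regular, with $B=0$, and a.s.\ the intervals $[0,\tau_j)$ exhaust $[0,T)$. In both cases,
\begin{equation}\label{after}
f\text{ and }l\text{ do not depend on }v_d\text{ for }\tau\le t<T .
\end{equation}
Fix a finite $n\le T$ with $\tau\le n$.

Let $v$ be a $U$-valued process and let $r,M\ge1$. Put $R=1+c_nr$, and take $K,B,\lambda,\mu$ as in \eqref{reg1}--\eqref{reg2}. Let $\Gamma$ be any progressive subset of
\[
\Gamma_{r,M}=\Big\{t<\tau,\ |v-u|\le r,\ N_R(t,v(t))+|B(t)|+\sum_{\Phi=f,l}\big|\Phi[t,0,0,v(t),0]-\Phi^u(t)\big|\le M\Big\}.
\]
For $s\in\R$ and $0<\eps\le1$, define the spike variation
\[
h=(v-u)1_\Gamma,\qquad u^{s,\eps}=u+h1_{[s,s+\eps)},\qquad w^{s,\eps}=D(h1_{[s,s+\eps)}).
\]
Then $w^{s,\eps}$ is the change in the delayed control. It satisfies $|w^{s,\eps}|\le R$ on $[0,n]$ and $\int_0^n|w^{s,\eps}|dt\le R\eps$.

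Put $\delta\Phi=\Phi[t,0,0,u^{s,\eps},w^{s,\eps}]-\Phi^u$. By \eqref{after}, $\delta f$ and $\delta l$ vanish after $\tau$. Before $\tau$, (H3.1) and \eqref{reg2} give
\begin{equation}\label{delta}
|\delta f|\le C1_{[s,s+\eps)}+K|w^{s,\eps}|,\qquad|\delta l|\le C1_{[s,s+\eps)}+\mu|w^{s,\eps}| .
\end{equation}
By (H3.1) and the definition of $\Gamma_{r,M}$, we may add a constant to $K,\lambda,\mu$ so that \eqref{reg1} also holds at $[t,\by,\bz,u^{s,\eps},w^{s,\eps}]$. All constants below are independent of $s$ and $\eps$.

\begin{lemma}\label{perturb}
For all small $\eps$ and all $s$, there is $x=(y,z)\in\X_\tau$ with $\|x\|\le C\eps$ such that $(u^{s,\eps},Y^u+y,Z^u+z)$ is a finite perturbation.
\end{lemma}

\begin{proof}
Apply Theorem \ref{small} with $F=\delta f\,1_{[0,\tau)}$ and
\[
G(t,\by,\bz)=\big(f[t,\by,\bz,u^{s,\eps},w^{s,\eps}]-f[t,0,0,u^{s,\eps},w^{s,\eps}]-B\cdot z\big)1_{[0,\tau)} .
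\]
By \eqref{delta} we have $\|F\|_\A\le C\eps$, so we obtain a solution $x$ with $\|x\|\le C\eps$. Adding its equation to that of $(Y^u,Z^u)$ gives \eqref{state} before $\tau$. After $\tau$, the equation is unchanged by Lemma \ref{antic} and \eqref{after}.

The generator changes by $B\cdot z+G+F$, which has finite $\A$-norm. The running cost changes by at most $|\delta l|+C(\mu+|\bz|^2)1_{[0,\tau)}$, which is integrable.
\end{proof}

Define the Hamiltonian
\[
H(t,\by,\bz,v,v_d,p)=l(t,\by,\bz,v,v_d)-\langle p,f(t,\by,\bz,v,v_d)\rangle .
\]
We use the same adjoint equation as \cite{Cheng}:
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp&=-\big(H^u_y+DH^u_{y_a}\big)dt-\big(H^u_z+DH^u_{z_a}\big)dW,\qquad0\le t<T,\\
p(0)&=-\gamma_y(Y^u(0)).
\end{aligned}\right.
\end{equation}
By Theorem \ref{sdde}, it has a unique continuous adapted solution. Applying that theorem with the coefficients cut off at a regular time shows that $p$ is continuous up to and including this time. From now on $H$ is evaluated at $p(t)$, and it is set to zero for $t\ge T$.

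\begin{lemma}\label{dual}
Let $\tau$ be any regular time.
\begin{enumerate}
\item[(i)] $E\sup_{t\le\tau}|p(t)|<\infty$, and $E\int_0^\tau(1+|p|)|F|dt\le C\|F\|_\A$ for every process $F$.
\item[(ii)] Suppose that $\|F\|_\A<\infty$, and that $(y,z)\in\X_\tau$ satisfies
\begin{equation}\label{lin}
-dy=(f^u_\by\by+f^u_\bz\bz+F)dt-z\,dW\quad\text{on }[0,\tau].
\end{equation}
Then
\begin{equation}\label{dualid}
\gamma_y(Y^u(0))y(0)+E\int_0^\tau(l^u_\by\by+l^u_\bz\bz)dt=-E\int_0^\tau\langle p,F\rangle dt .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (ii) holds for every stopping time $\sigma\le\tau$ for which (i) holds with some constant. On $[0,\sigma]$, It\^o's formula shows that $\langle p,y\rangle$ has drift
\[
-\langle H^u_y+DH^u_{y_a},y\rangle-\langle H^u_z+DH^u_{z_a},z\rangle-\langle p,f^u_\by\by+f^u_\bz\bz+F\rangle .
\]
By \eqref{reg1}, the restrictions of $|f^u_\by|$ and $|f^u_\bz|^2$ to $[0,\tau)$ have finite $\A$-norm, and those of $|l^u_\by|$ and $|l^u_\bz|^2$ are integrable. Apply Lemma \ref{antic} with $|y|,|z|,|\phi|,|\alpha|$ in place of $y,z,\phi,\alpha$. Together with (i), this shows that every drift term is integrable and that \eqref{fubini} applies. Since $\sup_{t\le\sigma}|\langle p,y\rangle|$ is integrable, the local martingale part is a martingale. Taking expectations and using $y(\sigma)=0$, we get
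\[
\gamma_y(Y^u(0))y(0)=-E\int_0^\sigma\big(H^u_\by\by+H^u_\bz\bz+\langle p,f^u_\by\by+f^u_\bz\bz+F\rangle\big)dt .
\]
This is \eqref{dualid} for $\sigma$.

It remains to prove (i). For $j>|p(0)|$, let $\sigma_j=\tau\wedge\inf\{t:|p(t)|\ge j\}$. Statement (i) is trivial for $\sigma_j$, so (ii) holds for $\sigma_j$. Given $F$ with finite norm, put $F'=-|F|\frac{p}{|p|}1_{[0,\sigma_j)}$, where $0/0=0$. The linear case of Theorem \ref{small} gives a solution $x\in\X_{\sigma_j}$ of \eqref{lin} with forcing $F'$. It satisfies $\|x\|\le C\|F\|_\A$, with $C$ independent of $j$. Then \eqref{dualid} yields
\[
E\int_0^{\sigma_j}|p||F|dt\le C\|x\|\le C\|F\|_\A .
\]
Letting $j\to\infty$ gives the second assertion of (i).

For the first assertion, consider the nonadapted densities
\[
g_j(t)=(1+|p(t)|)^j1_{\{t<\tau\}}\Big/\int_0^\tau(1+|p|)^jds,
\]
taken to be zero on $\{\tau=0\}$. Their optional projections have $\A$-norm at most $1$. Hence $E\int_0^\tau(1+|p|)g_j\,dt\le C$. On $\{\tau>0\}$ the inner integral tends to $1+\sup_{t\le\tau}|p(t)|$, and Fatou's lemma completes the proof.
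\end{proof}

Write
\[
\Delta H(t;v,w)=H[t,0,0,v,w]-H^u(t).
\]
The two preceding lemmas yield the variational inequality.

\begin{lemma}\label{varineq}
If $(u,Y^u,Z^u)$ is optimal, then
\[
\liminf_{\eps\to0}\ \inf_{s\in\R}\ \frac1\eps E\int_0^\tau\Delta H\big(t;u^{s,\eps}(t),w^{s,\eps}(t)\big)dt\ge0 .
\]
\end{lemma}

\begin{proof}
Take $(y,z)$ from Lemma \ref{perturb}. For $\Phi=f,l$ and $t<\tau$, put
\[
e^\Phi=\Phi[t,\by,\bz,u^{s,\eps},w^{s,\eps}]-\Phi[t,0,0,u^{s,\eps},w^{s,\eps}]-\Phi^u_\by\by-\Phi^u_\bz\bz .
\]
The term $B\cdot z$ cancels in $e^f$. Hence \eqref{reg1} and $|\by|\le C\eps$ give
\begin{equation}\label{rem}
|e^f|\le C\big(\eps\lambda+\lambda^{1/2}|\bz|+|\bz|^2\big),\qquad|e^l|\le C\big(\eps\mu+\mu^{1/2}|\bz|+|\bz|^2\big).
\end{equation}
The pair $(y,z)$ satisfies \eqref{lin} with $F=\delta f+e^f$. Since $y(0)$ is deterministic and of order $\eps$, optimality and \eqref{dualid} give
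\[
0\le\Delta J=E\int_0^\tau\Delta H(t;u^{s,\eps},w^{s,\eps})dt+E\int_0^\tau\big(e^l-\langle p,e^f\rangle\big)dt+o(\eps),
\]
uniformly in $s$. It suffices to show that the last integral is $o(\eps)$ along any sequence $(s_j,\eps_j)$ with $\sum_j\eps_j<\infty$. We suppress the index $j$.

Let $q=|\by|+|\bz|+|w^{s,\eps}|$. Then $E\int_0^\tau q\,dt\le C\eps$, so $q\to0$ a.e. Also, almost every $t$ lies in only finitely many of the intervals $[s,s+\eps)$. Differentiability of $\Phi$ at $[t,0,0,u(t),0]$ therefore gives $e^\Phi=o(q)$ a.e. Since $q/\eps$ is bounded in $L^1$, it follows that $e^\Phi/\eps\to0$ in measure.

For $L\ge1$ we have $\lambda^{1/2}|\bz|\le\eps L\lambda+|\bz|^2/(\eps L)$. Thus \eqref{rem} implies
\[
\frac{|e^f|}\eps\le\min\Big\{\frac{|e^f|}\eps,\,CL\lambda\Big\}+C\Big(\frac1L+\eps\Big)\frac{|\bz|^2}{\eps^2}.
\]
Multiply by $|p|$ and integrate. By Lemma \ref{dual}(i), $|p|\lambda$ is integrable, so the first term tends to zero by dominated convergence. By the same lemma, the second term contributes at most $C(1/L+\eps)$. As $L$ is arbitrary, $E\int_0^\tau|p||e^f|dt=o(\eps)$. The same argument, with $\mu$ in place of $\lambda$ and without the factor $|p|$, gives $E\int_0^\tau|e^l|dt=o(\eps)$.
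\end{proof}

To identify the limit, we average over the position $s$ of the spike and use the next lemma. A subscript $c$ denotes the nonatomic part of a measure.

\begin{lemma}\label{window}
Let $\nu$ be an $\R^k$-valued measure on $\R$ with $|\nu|(\R)\le R$. Let $g$ be Lipschitz on $\{|w|\le R\}$ and differentiable at $0$, with $g(0)=0$. Then
\[
\lim_{\eps\to0}\frac1\eps\int_\R g\big(\nu((\rho-\eps,\rho])\big)d\rho=\sum_\theta g(\nu\{\theta\})+g'(0)\nu_c(\R).
\]
\end{lemma}

\begin{proof}
Every finite measure $\pi$ satisfies $\int\pi((\rho-\eps,\rho])d\rho=\eps\pi(\R)$. This proves the claim for linear $g$, so we may assume that $g'(0)=0$. It also shows that deleting atoms of total variation $\delta$ changes each side by at most $\delta\,\mathrm{Lip}(g)$, uniformly in $\eps$. We may therefore assume that there are finitely many atoms.

We have $\sup_\rho|\nu_c|((\rho-\eps,\rho])\to0$. Hence, for each atom $\theta$, the values $\rho\in[\theta,\theta+\eps)$ contribute $g(\nu\{\theta\})+o(1)$. The remaining values contribute at most $o(1)\,\eps^{-1}\int|\nu_c|((\rho-\eps,\rho])d\rho=o(1)$.
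\end{proof}

For a $U$-valued process $v$, put $\hat v=v-u$ and define
\begin{align*}
\mathcal H^v(t)={}&\Delta H\big(t;v(t),\alpha\{0\}\phi(t,t)\hat v(t)\big)\\
&+E^{\F_t}\Big[\sum_{\theta>0}\Delta H\big(t+\theta;u(t+\theta),\alpha\{\theta\}\phi(t,t+\theta)\hat v(t)\big)\\
&\hspace{1.6cm}+\int_0^\infty\phi(t,t+\theta)\langle H^u_{v_d}(t+\theta),\hat v(t)\rangle\alpha_c(d\theta)\Big].
\end{align*}
Under (H3.2) the bracket is zero. Under (H3.3), on the set $\{|\hat v(t)|\le r\}$, the sum and the integral converge absolutely and are dominated by
\begin{equation}\label{dom}
C|\hat v(t)|\int_{[0,T-t)}(\mu+K|p|)(t+\theta)\,|\alpha|(d\theta).
\end{equation}
By Lemma \ref{dual}, this bound is integrable on that set. Thus $\mathcal H^v$ is well defined, and we can state the main result.

\begin{theorem}\label{main}
(Necessary conditions of optimality) Assume (H2.1), (H3.1), and either (H3.2) or (H3.3). Let $(u,Y^u,Z^u)$ be optimal, and let $p$ solve \eqref{adj}. Then, for every $U$-valued process $v$,
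\begin{equation}\label{global}
\mathcal H^v(t)\ge0\qquad\text{a.e.\ on }[0,T)\times\Omega .
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(i)] Under (H3.2), if $f$ and $l$ are continuous in $v$, then
\begin{equation}\label{min}
H^u(t)=\min_{v\in U}H\big(t,\bY^u(t),\bZ^u(t),v,p(t)\big)\qquad\text{a.e., a.s.}
\end{equation}
\item[(ii)] If $U$ is convex and $f,l$ are differentiable in $(v,v_d)$, then, a.e.\ and a.s., for all $v\in U$,
\begin{equation}\label{local}
\Big\langle H^u_v(t)+E^{\F_t}\Big[\int_0^\infty\phi(t,t+\theta)H^u_{v_d}(t+\theta)\alpha(d\theta)\Big],\,v-u(t)\Big\rangle\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The integral in Lemma \ref{varineq} vanishes unless $s\in[-1,n]$. Integrating over $s$, we obtain
\begin{equation}\label{avg}
\liminf_{\eps\to0}E\int_0^\tau I_\eps(t)dt\ge0,\qquad I_\eps(t)=\frac1\eps\int_\R\Delta H\big(t;u^{s,\eps}(t),w^{s,\eps}(t)\big)ds .
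\end{equation}
Fix $(t,\omega)$ with $t<\tau$, and set
\[
\nu(d\theta)=1_{[0,t]}(\theta)\phi(t-\theta,t)h(t-\theta)\alpha(d\theta),\qquad g(w)=\Delta H(t;u(t),w).
\]
Then $|\nu|(\R)\le R$. With $\rho=t-s$, we have $w^{s,\eps}(t)=\nu((\rho-\eps,\rho])$, and $t\in[s,s+\eps)$ exactly when $\rho\in[0,\eps)$. By \eqref{delta}, the integral defining $I_\eps$ is at most $C(1+\mu+|p|)$, even with absolute values inside. This bound is integrable, which justifies the use of Fubini's theorem in \eqref{avg}. Moreover,
\[
I_\eps(t)=\frac1\eps\int_0^\eps\Big(\Delta H\big(t;u(t)+h(t),\nu([0,\rho])\big)-g\big(\nu([0,\rho])\big)\Big)d\rho+\frac1\eps\int_\R g\big(\nu((\rho-\eps,\rho])\big)d\rho .
\]
By continuity in $w$ and Lemma \ref{window},
\[
I_\eps(t)\longrightarrow\Delta H\big(t;u(t)+h(t),\nu\{0\}\big)+\sum_{\theta>0}g(\nu\{\theta\})+\langle H^u_{v_d}(t),\nu_c(\R)\rangle .
\]
Pass to the limit in \eqref{avg} by dominated convergence. In the last two terms, substitute $t+\theta$ for $t$ and condition on $\F_t$. By \eqref{after}, the terms with $t+\theta\ge\tau$ are zero. This gives
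\[
E\int_0^T1_\Gamma\,\mathcal H^v\,dt\ge0 .
\]
The choice $\Gamma=\Gamma_{r,M}\cap\{\mathcal H^v<0\}$ shows that $\mathcal H^v\ge0$ on $\Gamma_{r,M}$. For integers $r,M$, these sets cover $[0,\tau)$. This proves \eqref{global} under (H3.3). Under (H3.2), take $\tau=\tau_j$ and let $j\to\infty$.

For (i), apply \eqref{global} to the constant controls in a countable dense subset of $U$.

For (ii), fix $v\in U$, apply \eqref{global} to $u+(v-u)/j$, multiply by $j$, and let $j\to\infty$. By \eqref{dom}, we may pass to the limit inside the sum and the conditional expectation on each set $\{|v-u(t)|\le r\}$. The limit is the left side of \eqref{local}. A countable dense subset of $U$ gives a common exceptional set.
\end{proof}

\begin{remark}
Under the assumptions of \cite[Theorem 3.6]{Cheng}, a finite perturbation is an admissible control together with its unique square-integrable state. An optimal control in the sense of \cite{Cheng} therefore gives an optimal triple. Proposition \ref{check}(ii) applies to it, and \eqref{local} is the conclusion of that theorem.
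\end{remark}

\subsection{Sufficient Conditions.}\label{suf}

The usual convexity argument, combined with Lemma \ref{dual}, gives a converse.

\medskip
\textbf{(H3.4)} $U$ and $\gamma$ are convex. The functions $f,l$ are differentiable in $(\by,\bz,v,v_d)$, and $H(t,\cdot,p(t))$ is convex in these variables.

\begin{theorem}\label{suff}
(Sufficient conditions of optimality) Suppose that the triple $(u,Y^u,Z^u)$ satisfies (H3.1), (H3.4) and \eqref{local}. Suppose also that either (H3.3) holds, or (H3.2) holds and every finite deterministic time $n\le T$ is regular. Then the triple is optimal.
\end{theorem}

\begin{proof}
Take a finite perturbation, with differences $\hat v,y,z$ that vanish after $n$. Under (H3.3), take $n=T$. Apply \eqref{dualid} with $F=f^v-f^u-f^u_\by\by-f^u_\bz\bz$ on $[0,n)$. By convexity of $\gamma$,
\[
\Delta J\ge E\int_0^nX\,dt,\qquad X=H^v-H^u-H^u_\by\by-H^u_\bz\bz .
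\]
Convexity of $H$ and \eqref{local} give
\[
X\ge\langle H^u_v,\hat v\rangle+\langle H^u_{v_d},D\hat v\rangle\ge-\langle(H^u_{v_d})_a,\hat v\rangle+\langle H^u_{v_d},D\hat v\rangle .
\]
Since $\hat v$ is bounded and $H^u_{v_d}$ is integrable, the right side integrates to zero by \eqref{fubini}.
\end{proof}

\section{Applications}\label{appl}

In Section \ref{thresholds} we combine Theorem \ref{main} with two counterexamples to find the growth rates for which the SMP is valid. Section \ref{consumption} treats a model with quadratic terms and an anticipation measure of infinite mass.

\subsection{The Exact Growth Thresholds.}\label{thresholds}

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Denote by $\mathcal C(\psi)$ the class of problems, in arbitrary dimensions, with the following properties:
\begin{itemize}
\item $T$ and $|\alpha|([0,\infty))$ are finite, $\phi$ is bounded, and $U$ is bounded and convex;
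\item $f,l,\gamma$ are continuously differentiable in the state and control variables;
\item $|f_\bz|\le\psi(|\bz|)$, and all other first derivatives of $f,l,\gamma$ are bounded as long as $v_d$ stays in a bounded set.
\end{itemize}
A \emph{bounded triple} has $Y$ bounded, $\|Z\|_\bmo<\infty$, and an integrable running cost. A \emph{bounded minimizer} is a bounded triple that minimizes $J$ among bounded triples. We say that \emph{the SMP holds} for a problem if every bounded minimizer satisfies \eqref{global}.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] The SMP holds for every problem in $\mathcal C(\psi)$ in which $f,l$ do not depend on $v_d$ if and only if $\psi(r)=O(r)$ as $r\to\infty$.
\item[(ii)] Let $\psi$ be concave. The SMP holds for every problem in $\mathcal C(\psi)$ if and only if $\psi(r)=o(r)$ as $r\to\infty$.
\end{enumerate}
Both statements remain true with \eqref{local} in place of \eqref{global}.
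\end{theorem}

\begin{proof}
A bounded minimizer is optimal. In (i), the growth condition is sufficient by Proposition \ref{check}(i) and Theorem \ref{main}. In (ii), the estimates in the proof of Lemma \ref{antic} hold with $n=\infty$, so $\bY^u$ is bounded and $\|\bZ^u\|_\bmo<\infty$. Proposition \ref{check}(iii) then applies with $g=0$ and $\chi_R=C_R+\psi^2$. We now show that the two growth conditions are necessary.

\medskip
\emph{Necessity in (i).} Suppose that $\limsup_{r\to\infty}\psi(r)/r=\infty$, and put
\[
g(z)=\int_0^{|z|}\int_{(r-1)^+}^r\psi(s)\,ds\,dr .
\]
Then $g\ge0$ is $C^1$, $g(0)=0$ and $|g'(z)|\le\psi(|z|)$. Also $g(z)\ge\psi(r)(|z|-r-1)$ for all $r\ge0$. For $j\ge1$, choose $r_j$ such that
\[
q_j:=\psi(r_j)\ge j^2(r_j+1),\qquad h_j:=j/q_j^2\le2^{-j-1}.
\]
With $s_j=1-2^{-j}$, the intervals $I_j=[s_j,s_j+h_j)$ are disjoint, and
\begin{equation}\label{minorant}
q_j^2h_j=j,\qquad g(z)\ge q_j|z|-\frac1{jh_j}.
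\end{equation}
Take $d=m=k=1$, and set
\[
A_j=\big\{W(s_j+h_j)-W(s_j)\le\tfrac12q_jh_j\big\},\qquad A=\bigcap_{j\ge1}A_j\in\F_1 .
\]
The events $A_j$ are independent and $P(A_j^c)\le e^{-j/8}$. Hence $P(A)>0$. Let $T=2$, $U=[0,1]$, $\alpha=0$, $\xi=\eta=0$, $\gamma=0$, and
\[
f=-g(z)1_{\{t<1\}}+v1_A1_{\{t\ge1\}},\qquad l=-v1_A1_{\{t\ge1\}} .
\]

Consider any bounded triple. The equation on $[1,2]$ gives
\[
Y(1)=1_AE^{\F_1}\int_1^2v\,dt,\qquad\text{so}\qquad0\le Y(1)\le1_A .
\]
Let $Q_j\sim P$ be the probability under which $W$ has drift $q_j1_{I_j}$. Under $Q_j$, the drift of $Y$ on $[0,1]$ is
\[
g(Z)+q_j1_{I_j}Z\ge-\frac{1_{I_j}}{jh_j}.
\]
Since a bounded local submartingale is a submartingale,
\[
Y(s_j)\le\frac1j+Q_j(A_j\mid\F_{s_j})\le\frac1j+e^{-j/8}.
\]
Letting $j\to\infty$ gives $Y(1)=0$. Thus $J=-EY(1)=0$ for every bounded triple, and $(0,0,0)$ is a bounded minimizer. Its adjoint process is $p=0$. On $[1,2)\times A$, both \eqref{global} and \eqref{local} read $-v\ge0$, which is false for $v=1$.

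\medskip
\emph{Necessity in (ii).} By concavity, $\psi(r)/r$ is nonincreasing. If it does not tend to zero, there is $c>0$ with $\psi(r)\ge cr$ for all $r$. Take $m=k=1$ and the state space $\R\times\mathbb C\cong\R^3$, with coordinates $(y^1,y^2)$. Let $T=3$, $U=[0,1]$, $\varphi=0$, $\phi=1$, and let $\alpha$ be the unit mass at $2$. Thus $v_d(t)=v(t-2)$. Set
\[
f^1=0,\qquad f^2=\mathrm i\,c\,z^1z^2+v_d\sin(cy^1),\qquad l=-v_d,\qquad\gamma=0 .
\]
Then $|f_\bz|\le c|\bz|$.

Let $\sigma$ be the first time after $1$ at which $|\int_1^t(2-s)^{-1/2}dW(s)|=\pi/2$. By time change, $\sigma<2$ a.s. Put
\[
\beta(t)=(2-t)^{-1/2}1_{[1,\sigma)}(t),\qquad M=\int_0^\cdot\beta\,dW,\qquad\xi=(M(\sigma)/c,\,0),\qquad\eta=0 .
\]
The variable $\varrho=\langle M\rangle(\sigma)$ is independent of $\F_1$. It has the law of the exit time of Brownian motion from $(-\pi/2,\pi/2)$, so
\begin{equation}\label{tail}
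P(\varrho>s)\sim\tfrac4\pi e^{-s/2}\qquad\text{as }s\to\infty .
\end{equation}

Any bounded triple has $cY^1=M$ and $cZ^1=\beta$. The equation on $[\sigma,3]$ gives
\[
Y^2(\sigma)=V\sin M(\sigma),\qquad\text{where }V=\int_0^1v\,dt .
\]
Let $\mathcal E=\exp(\mathrm iM+\frac12\langle M\rangle)$, so that $d\mathcal E=\mathrm i\beta\mathcal E\,dW$. By It\^o's formula, $\mathcal EY^2$ is a local martingale on $[1,2)$. It is bounded on $[1,t]$ for each $t<2$, and $\mathcal E(\sigma)Y^2(\sigma)=\mathrm iVe^{\varrho/2}$. With $s=-\log(2-t)$, optional stopping at $\sigma\wedge t$ gives
\[
Y^2(1)=\mathrm iV\,E\big[e^{\varrho/2}1_{\{\varrho\le s\}}\big]+E^{\F_1}\big[\mathcal E(t)Y^2(t)1_{\{\varrho>s\}}\big].
\]
Let $t\uparrow2$. By \eqref{tail}, the last term stays bounded, whereas the first expectation tends to infinity. Hence $V=0$, and $J=-EV=0$ for every bounded triple.

Since $M$ is bounded, $\|\beta\|_\bmo<\infty$. Thus $u=0$, $Y=(M/c,0)$, $Z=(\beta/c,0)$ is a bounded minimizer, and again $p=0$. For $t<1$, both \eqref{global} and \eqref{local} read $-v\ge0$, which is false for $v=1$.
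\end{proof}

\begin{remark}
The second example satisfies (H3.1) and the growth bound in (H3.2). It shows that a local condition of that kind does not suffice for a delayed control.

The first example can be modified to show that $K$ in (H3.2) must be locally bounded. Replace $g(z)$ by $k(t)z^2$, where $k\ge0$ is continuous on $[0,1)$ and $k(t)\to\infty$ as $t\uparrow1$, however slowly. Choose $s_j$ strictly increasing to $1$ with $k\ge j^2$ on $[s_j,1)$. Put $h_j=s_{j+1}-s_j$ and $q_j=(j/h_j)^{1/2}$. Then \eqref{minorant} holds on $I_j$, and the rest of the argument is unchanged.
\end{remark}

\subsection{Consumption over an Infinite Horizon.}\label{consumption}

We extend the consumption model of \cite[Section 4.2]{Cheng} to $T=\infty$ and add quadratic risk terms. Let $d=m=1$, $U=(0,\infty)$, $\phi=1$, and let $\alpha$ be Lebesgue measure. Take
\[
f=av+by_a+e(t)+\frac{\kappa_1}2z^2+\frac{\kappa_2}2z_a^2,\qquad l=-\frac{v^{1-\rho}}{1-\rho},\qquad\gamma(y)=y .
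\]
Here $a,b>0$, $\kappa_1,\kappa_2\ge0$, $0<\rho<1$, and $e$ is an arbitrary progressive process.

\begin{proposition}
For every optimal triple, the marginal utility $q=u^{-\rho}$ has a continuous version, and this version satisfies
\[
dq(t)=b\int_0^tq(s)ds\,dt+\Big(\kappa_1q(t)Z^u(t)+\kappa_2\int_0^tq(s)Z^u_a(s)ds\Big)dW(t),\qquad q(0)=a .
\]
If $e=0$, then an optimal triple is
\[
u(t)=\big(a\cosh(\sqrt b\,t)\big)^{-1/\rho},\qquad Y^u(t)=a\int_t^\infty\cosh\big(\sqrt b\,(s-t)\big)u(s)ds,\qquad Z^u=0 .
\]
\end{proposition}

\begin{proof}
Proposition \ref{check}(i) applies. The minimum in \eqref{min} is attained in the open set $U$, so $u^{-\rho}=-ap$. The equation for $q$ then follows from \eqref{adj}.

Now let $e=0$. Since $\rho<1$, the integrals defining $Y^u$ and $Y^u_a$ converge. Differentiation gives $-\dot Y^u=au+b\int_t^\infty Y^u\,ds$, so we have a triple. Its adjoint process is $p(t)=-\cosh(\sqrt b\,t)<0$. Hence $H$ is convex and $H^u_v=0$. Every finite deterministic time is regular, so Theorem \ref{suff} applies.
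\end{proof}

\section{Conclusion.}

Theorem \ref{main} gives a global maximum principle for anticipated backward systems whose state equation need not be well posed. Without control delay, pathwise local derivative bounds of quadratic type suffice, in every dimension and on any horizon. With control delay, we require a finite horizon and the uniform condition (H3.3). Theorem \ref{sharp} shows that the two cases have different growth thresholds.

Three questions remain open. We have not treated delayed controls on an infinite horizon. The equivalence in Theorem \ref{sharp}(ii) is proved only for concave $\psi$. Finally, a controlled forward equation carries a perturbation beyond any stopping time, so forward-backward systems with general quadratic generators will need a further argument.

\end{document}
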